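# Metric Entropy of Lipschitz $\mathcal H_k$-Convex Functions in High Dimension

Claude

*Autonomous unpublished manuscript*

A function on $\mathbb R^n$ is $\mathcal H_k$-convex if it is a supremum of functions of the form $c+\min_{r\le k}\langle l_r,\cdot\rangle$. We determine, to leading order in the dimension, how large these classes are. Consider the $1$-Lipschitz $\mathcal H_k$-convex functions vanishing at zero, with the uniform distance on the unit ball. We show that their $\varepsilon$-entropy is $\varepsilon^{-(1-2^{-k})n+o(n)}$, where first $\varepsilon\to0$ and then $n\to\infty$, uniformly in $1\le k\le n$ (Theorem 6.2). The same formula gives the worst-case number of min-type functions needed to approximate such a function within $\varepsilon$. The lower bounds already hold for positively homogeneous convex-along-lines functions. The upper bounds rest on an asymptotically sharp estimate for systems of points and affine subspaces of codimension $k$ in which each subspace passes through its own point and stays away from the others (Theorem 6.1).

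*Keywords:* Abstract convexity, min-type functions, convex-along-lines functions, metric entropy, incidences

*Mathematics Subject Classification:* 49J52, 41A46, 52C10

## 1. Introduction

Abstract convexity with respect to min-type functions provides a scale of classes indexed by the number $k$ of linear functions in a minimum. The $\mathcal H_1$-convex functions are the lower semicontinuous convex ones. At the other end, every lower semicontinuous function which is finite at zero and convex-along-rays is $\mathcal H_{n+1}$-convex (Rubinov [10]). Crespi, Ginchev, Rocca and Rubinov [4, 5] asked for a description of the classes in between, and related the case $k=n$ to convex-along-lines (CAL) functions. Their motivation comes from global optimization, where a function is replaced by a finite maximum of its min-type minorants. This leads to two quantitative questions. How much larger does the class become when $k$ grows? How many minorants does one of its members need?

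The two ends of the scale are classical. For Lipschitz convex functions on a ball, both the $\varepsilon$-entropy and the number of affine minorants needed have order $\varepsilon^{-n/2}$ (Dudley [6], Bronshtein [2]). The entropy of all $1$-Lipschitz positively homogeneous (PH) functions has order $\varepsilon^{-(n-1)}$ (Kolmogorov, Tikhomirov [7]). A minimum of $k$ linear functions is linear along a subspace of codimension $k-1$. One might therefore expect the exponent to stay near $n/2$ as long as $k$ is small compared with $n$. We show that this is false. In high dimension each additional linear function closes half of the remaining gap, so the exponent is about $3n/4$ for $k=2$ and about $7n/8$ for $k=3$.

Section 2 defines the quantities under study and reduces their upper bounds to a problem on points and affine subspaces. Section 3 gives lower bounds, valid in each fixed dimension. Sections 4 and 5 establish an incidence theorem. In Section 6 we deduce the main result: *For every $\gamma>0$ there is $n_0$ such that, for $n\ge n_0$, $1\le k\le n$ and all sufficiently small $\varepsilon$, the $\varepsilon$-entropy on the unit ball of the $1$-Lipschitz $\mathcal H_k$-convex functions vanishing at zero lies between $\varepsilon^{-(1-2^{-k}-\gamma)n}$ and $\varepsilon^{-(1-2^{-k}+\gamma)n}$. So does the number of functions from $\mathcal H_k$ needed, in the worst case, to approximate one of them within $\varepsilon$.* The exact exponent in a fixed dimension is not determined here.

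The closest earlier work on the geometric problem is due to Cohen, Pohoata and Zakharov [3]. They proved that a unit square contains at most $\varepsilon^{-3/2-o(1)}$ points, each lying on a line at distance at least $\varepsilon$ from the other points. Lines in $\mathbb R^3$ are studied in [8]. We borrow the general scheme of [3]: rescaling of cells in the space of pairs, a non-concentration condition with two exponents which are varied during the proof, and the passage from a coarse incidence estimate to a fine one by Fourier analysis. The last idea goes back to Roth [9]. To treat arbitrary codimension we add ellipsoidal cells, an interpolation inequality (Lemma 4.2), an induction on $k$ through two incomparable shapes (Lemma 5.3), and the weights of Section 6. No theorem of [3] is used in the proofs.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\mathbb B$ for the closed unit ball of $\mathbb R^n$. In Sections 2 and 3 we assume $1\le k\le n$ and $0<\varepsilon<1/2$, and constants may depend on $n$.

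### 2.1. Min-type functions and three measures of size

The set $\mathcal L_k$ consists of the functions $\ell(x)=\min_{r\le k}\langle l_r,x\rangle$, and $\mathcal H_k$ of the functions $c+\ell$ with $c\in\mathbb R$. Pointwise suprema of such functions are called $\mathcal L_k$-convex and $\mathcal H_k$-convex respectively. A function is CAL if it is convex on every line through zero. In particular, nonnegative PH functions are CAL.

Let $\mathcal C_{n,k}$ be the set of $1$-Lipschitz $\mathcal H_k$-convex functions $f:\mathbb R^n\to\mathbb R$ with $f(0)=0$. We study the following quantities.

- $H_{n,k}(\varepsilon)$ is the logarithm of the least number of balls of radius $\varepsilon$ in $C(\mathbb B)$ which cover the restrictions of the members of $\mathcal C_{n,k}$.
- $N_{n,k}(\varepsilon)$ is the least $N$ such that every $f\in\mathcal C_{n,k}$ is within $\varepsilon$ on $\mathbb B$ of a maximum of $N$ functions from $\mathcal H_k$.
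- $M_{n,k}(\varepsilon)$ is the largest number of points $x_i\in\mathbb B$ for which there are affine subspaces $A_i\ni x_i$ of codimension $k$ with $\operatorname{dist}(x_j,A_i)\ge\varepsilon$ for all $j\ne i$.

The last condition is equivalent to the existence of $k\times n$ matrices $\Pi_i$ with
$$\|\Pi_i\|\le1,\qquad |\Pi_i(x_j-x_i)|\ge\varepsilon\quad(j\ne i).\tag{1}$$
In one direction take orthonormal rows normal to $A_i$. In the other take $A_i\subset x_i+\ker\Pi_i$. Since the points are $\varepsilon$-separated, $M_{n,k}(\varepsilon)\le(3/\varepsilon)^n$.

### 2.2. Reduction to points and subspaces

The next proof adapts the simplex construction of [4, Theorem 6.1].

**Lemma 2.1.** *Let $f\in\mathcal C_{n,k}$ and $x^0\in\mathbb R^n$. There is $h=c+\min_{r\le k}\langle l_r,\cdot\rangle\le f$ with $h(x^0)=f(x^0)$ and $|l_r|\le8k$ for all $r$.*

**Proof.** By compactness it suffices to replace any minorant $h=c+\ell\in\mathcal H_k$ by one which obeys the bound and is not smaller at $x^0$. The Lipschitz condition gives $\ell(z)\le|z|$ for all $z$, which settles $k=1$.

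Let $k\ge2$. Take a subspace $V$ of codimension $k-1$ on which the linear pieces of $\ell$ coincide, and a unit vector $e\perp V$ with $x^0\in P:=V+\mathbb R_+e$. With $\pi$ the orthogonal projection onto $V$, put
$$\varphi(z)=\ell(\pi z)+\max\{\ell(e),-1\}\langle e,z\rangle .$$
This linear function has norm at most $2$, and $h\le c+\varphi\le f$ on $P$. Indeed, $c+\varphi=h$ on $P$ if $\ell(e)\ge-1$. Otherwise, for $v\in V$ and $t\ge0$, we have $c+\ell(v)-t\le f(v)-t\le f(v+te)$. It follows that $c+\varphi-3\operatorname{dist}(\cdot,P)\le f$ everywhere.

Let $m_1,\dots,m_{k-1}$ be the vertices of a regular simplex circumscribed about the unit ball of $(V+\mathbb Re)^\perp$, with $m_1=0$ if $k=2$. They have norm $k-2$. Put $m_k=-e$. The function $\psi=\max_r\langle m_r,\cdot\rangle$ vanishes on $P$ and satisfies $2\psi\ge\operatorname{dist}(\cdot,P)$. Thus $c+\varphi-6\psi$ is the required minorant. □

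**Proposition 2.2.** *There is $C=C(n)$ such that*
$$N_{n,k}(\varepsilon)\le C\varepsilon^{-1}\log(1/\varepsilon)\,M_{n,k}(\varepsilon/C),\qquad H_{n,k}(2\varepsilon)\le C\log(1/\varepsilon)\,N_{n,k}(\varepsilon).$$
*The first bound is achieved using minorants of the approximated function.*

**Proof.** Fix $f\in\mathcal C_{n,k}$ and an $\varepsilon/(20k)$-net $X$ of $\mathbb B$ with $\#X\le C\varepsilon^{-n}$. For $x\in X$ take $h_x$ from Lemma 2.1. Say that $x$ *covers* $x'$ if $h_x(x')>f(x')-\varepsilon/2$.

Suppose that no point of $X'\subset X$ covers another. Split $X'$ into at most $9/\varepsilon$ groups on which $f$ varies by at most $\varepsilon/4$. Distinct points of one group satisfy $h_x(x')\le h_x(x)-\varepsilon/4$. Hence the matrix formed by the coefficient vectors of $h_x$ maps $x'-x$ to a vector of norm at least $\varepsilon/4$. By (1),
$$\#X'\le F:=9\varepsilon^{-1}M_{n,k}\big(\varepsilon/(32k^{3/2})\big).$$

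By Turán's theorem, a graph with $v$ vertices and average degree $d$ has an independent set of size at least $v/(d+1)$. Therefore every nonempty subset of $X$ contains a point which covers at least the fraction $1/(2F)$ of that subset. A greedy choice covers $X$ by at most $2F\log\#X+1$ points. The maximum of the corresponding $h_x$ lies between $f-\varepsilon$ and $f$ on $\mathbb B$.

This proves the first bound. For the second, let $N=N_{n,k}(\varepsilon)$ and choose for each $f$ an approximating maximum $g$ of $N$ functions. Record all comparisons $g(x)>t$ with $x\in X$ and $t\in(\varepsilon/2)\mathbb Z\cap[-2,2]$. Half-spaces cut out at most $(J+1)^{n+2}$ subsets of a $J$-point set in $\mathbb R^{n+1}$, by Sauer's lemma [11]. So there are at most $(C/\varepsilon)^{CN}$ records. Two functions $f$ with the same record differ by less than $4\varepsilon$ on $\mathbb B$. All functions with a given record therefore lie within $2\varepsilon$ of the average of their upper and lower envelopes. □

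## 3. Lower bounds

The construction uses the tangent planes of a paraboloid, as in the convex case, but does so once on each of several scales.

**Proposition 3.1.** *Let $1\le j\le k$, $j<n$ and $s=(1-2^{-j})(n-j)$. For some $c=c(n)>0$ and all sufficiently small $\varepsilon$,*
$$M_{n,k}(\varepsilon)\ge c\varepsilon^{-s},\qquad H_{n,k}(\varepsilon)\ge c\varepsilon^{-s},\qquad N_{n,k}(\varepsilon)\ge \frac{c\varepsilon^{-s}}{\log(1/\varepsilon)}.$$
*The last two bounds remain true for the nonnegative PH members of $\mathcal C_{n,k}$.*

**Proof.** Let $L\ge2$ be even and put
$$\delta=L^{-2^j},\qquad L_r=L^{2^{j-r}},\qquad \rho_r=\delta L_r\quad(0\le r\le j).$$
Then $\rho_0=1$, $\rho_{r-1}=L_r\rho_r$ and $\rho_r^2/\rho_{r-1}=\delta$. Let $V\subset\mathbb R^{n-j}$ consist of the sums $v=\sum_{r=1}^j\rho_ra_r$, where the entries of $a_r$ are even integers in $[0,L_r)$. Its cardinality is $J=2^{-j(n-j)}\delta^{-s}$. Define
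$$v_r=\sum_{i\ge r}\rho_ia_i\in[0,\rho_{r-1})^{n-j},\qquad w_r(v)=\frac{|v_r|^2}{\rho_{r-1}},\qquad g_r(v)=\frac{2v_r}{\rho_{r-1}} .$$
These quantities are bounded in terms of $n$. If the expansions of $v$ and $v'$ first differ at place $r$, then $v'-v=v'_r-v_r$ and $|v'-v|\ge\rho_r$. Thus
$$w_r(v')-w_r(v)-\langle g_r(v),v'-v\rangle=\frac{|v'-v|^2}{\rho_{r-1}}\ge\delta.\tag{2}$$
After a fixed rescaling, the points $(v,w_1(v),\dots,w_j(v))\in\mathbb R^n$ satisfy (1) with $c\delta$ in place of $\varepsilon$, using $j$ nonzero rows. This proves the first bound.

Next put $x(v)=(1,v,w_2(v)-w_1(v),\dots,w_j(v)-w_1(v))\in\mathbb R^n$ and $t(v)=1+w_1(v)$. For $z=(z_0,z',z_2,\dots,z_j)$, with the convention $z_1=0$, let
$$\ell_v(z)=\min_{r\le j}\big\{(1+w_r(v))z_0+\langle g_r(v),z'-z_0v\rangle-z_r\big\}.$$
Then $\ell_v(x(v))=t(v)$, while (2) gives $\ell_v(x(v'))\le t(v')-\delta$ for $v'\ne v$. For $U\subset V$ define $f_U=\max\{0,\max_{v\in U}\ell_v\}$. We have
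$$f_U(x(v))=t(v)\ \ (v\in U),\qquad f_U(x(v))\le t(v)-\delta\ \ (v\notin U).$$
Choose $K=K(n)$ with $f_U/K\in\mathcal C_{n,k}$ and $x(v)/K\in\mathbb B$. Take the largest $L$ for which $\delta\ge3K^2\varepsilon$, so that $\delta\le C\varepsilon$. The $2^J$ functions $f_U/K$ are $3\varepsilon$-separated, which proves the second bound.

If $g$ is within $\varepsilon$ of $f_U/K$, then $U=\{v: g(x(v)/K)>(t(v)-\delta/2)/K^2\}$. When $g$ is a maximum of $N$ functions from $\mathcal H_k$, this set is determined by $kN$ half-spaces of $\mathbb R^{n+1}$. By Sauer's lemma, $2^J\le(J+1)^{(n+2)kN}$ for $N=N_{n,k}(\varepsilon)$. □

## 4. Configurations and their Fourier transforms

### 4.1. Cells and regularity

From here until the end of the proof of Theorem 6.1, $k$ is fixed and we work along sequences in which
$$n\to\infty,\qquad \log R/\log n\to\infty .$$
Put $Q=R^n$. We write $A\lesssim B$ if $A\le Q^{o(1)}B$, uniformly over the cells and frequencies involved. For every constant $C$ we have $R^C\lesssim1$ and $(n\log R)^{Cn}\lesssim1$. In particular, dividing a set into $R^{O(1)}$ parts causes no loss in this notation.

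Consider pairs $\omega=(x,\Pi)\in\mathbb R^n\times\mathbb R^{k\times n}$. Given $u>0$ and an invertible $k\times k$ matrix $E$, a *cell of shape* $(u,E)$ is a closed ball of radius $1$ for the norm
$$\max\{|x|/u,\ \|E^{-1}\Pi\|\}.$$
Multiplying $E$ on the right by an orthogonal matrix does not change this norm. Write $u=R^{-p}$ and $|\det E|=R^{-q}$, and call $p+q$ the *depth*. A shape is *standard* if $u\le1$ and $\|E\|\le1$. A cell enlarged by a factor $R^{o(1)}$ is covered by $Q^{o(1)}$ cells of the original shape.

A *configuration* is a finitely supported probability measure $m$, carried by a cell of shape $(1,I)$, with $\|\Pi\|\le R^{O(1)}$ on its support. Put
$$Y(\omega,\omega')=\Pi(x'-x),\qquad I_m(T)=(m\times m)\{|Y|\le1/T\}.$$
We call $m$ *$(\alpha,\beta)$-regular to depth $s$ with defect $\eta$* if
$$m(C)\lesssim Q^{\eta-\alpha p-\beta q}$$
for all standard cells $C$ of depth at most $s$. The defect is zero unless mentioned. The estimate persists for cells enlarged by a constant factor, and for depth $s+o(1)$.

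Let a set $S$ of positive mass lie in a cell of shape $(u,E)$. Denote by $m_S$ the image of $m|_S/m(S)$ under $(x,\Pi)\mapsto(x/u,E^{-1}\Pi)$. This map changes $Y$ into $(uE)^{-1}Y$. For a standard shape we obtain
$$I_m(T)\ge m(S)^2I_{m_S}(T).\tag{3}$$
A cell of shape $(u',E')$ for $m_S$ corresponds to one of shape $(uu',EE')$ for $m$. Consequently, if $m$ is $(\alpha,\beta)$-regular to depth $s$ and $m(S)\gtrsim Q^{-\alpha p-\beta q-\eta}$, then $m_S$ is regular to depth $s-p-q$ with defect $\eta$.

### 4.2. From coarse to fine incidences

Let $\nu$ be the distribution of $Y$ under $m\times m$, and $\hat\nu(\theta)=\int e^{i\langle\theta,y\rangle}d\nu(y)$. For $|\theta|\ge1$ put
$$a(\theta)=\sup_\xi m\{|\Pi^{\mathsf T}\theta-\xi|\le1\},\qquad b(\theta)=\sup_z m\{|x-z|\le1/|\theta|\},$$
$$\kappa(\theta)=\big(|\theta|^n a(\theta)b(\theta)\big)^{1/2}.$$
The part of the support counted in $a(\theta)$ lies in a threefold enlargement of a cell of shape $(1,E_\theta)$, where $E_\theta=(I+\theta\theta^{\mathsf T})^{-1/2}$. Hence regularity to depth $s$ with defect $\eta$ implies
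$$\kappa(\theta)\lesssim Q^\eta|\theta|^{-(\alpha+\beta-1)n/2}\qquad(1\le|\theta|\le R^s).\tag{4}$$

The following is a form of the double large sieve of Bombieri and Iwaniec [1]. We include a proof to control the dependence on $n$.

**Lemma 4.1.** *For $|\theta|\ge1$ one has $|\hat\nu(\theta)|\lesssim\kappa(\theta)$.*

**Proof.** Let $T=|\theta|$, and let $(x_0,\Pi_0)$ be the centre of the cell carrying $m$. Up to terms depending only on $\omega$ or only on $\omega'$, the phase $\langle\theta,Y\rangle$ equals $\langle(\Pi-\Pi_0)^{\mathsf T}\theta,x'-x_0\rangle$. Thus
$$\hat\nu(\theta)=\iint e^{i\langle\xi,z\rangle}d\mu_1(\xi)\,d\mu_2(z),$$
where $\mu_1,\mu_2$ are complex measures of total variation at most $1$, carried by $T\mathbb B$ and $\mathbb B$. Balls of radius $1$ have $|\mu_1|$-mass at most $a(\theta)$, and balls of radius $1/T$ have $|\mu_2|$-mass at most $b(\theta)$.

Let $\phi$ be the standard Gaussian density and $G(\xi)=\int e^{i\langle\xi,z\rangle+|z|^2/2}d\mu_2(z)$. Then $\hat\nu(\theta)=\int G\,(\phi*\mu_1)$. For $|\xi'|\le T$ we have $|\xi-\xi'|^2/4\ge|\xi|^2/(8T^2)-1/4$. A ball of radius $r\ge1$ is covered by $(3r)^n$ unit balls, so
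$$(\phi*|\mu_1|)(\xi)\lesssim a(\theta)e^{-|\xi|^2/(8T^2)} .$$
The Cauchy–Schwarz inequality now gives
$$|\hat\nu(\theta)|^2\lesssim a(\theta)\int|G|^2e^{-|\xi|^2/(8T^2)}d\xi\lesssim a(\theta)T^n\iint e^{-2T^2|z-z'|^2}d|\mu_2|\,d|\mu_2|\lesssim\kappa(\theta)^2.\qquad\square$$

**Lemma 4.2.** *Fix $0<\lambda\le1$. Let $A\ge1$ and $1\le T\le T'\le R^{O(1)}$, and let $B$ be a symmetric matrix with eigenvalues in $[T,T']$. Suppose that $\kappa(\theta)\lesssim A|\theta|^{-\lambda n}$ whenever $|\theta|\ge1$ and $|B^{-1}\theta|\le1$. Then*
$$I_m(T)\lesssim(T'/T)^{\lambda n}\,\nu\{|By|\le1\}+AT^{-\lambda n}.$$

**Proof.** Put $j=\lfloor\lambda n/2\rfloor$ and $\Lambda=\log Q$. We have $\kappa(c\theta)\le c^{n/2}\kappa(\theta)$ for $c\ge1$. Together with Lemma 4.1 and $|\hat\nu|\le1$, this yields
$$|\theta|^{2j}|\hat\nu(\theta)|\lesssim A(1+|B^{-1}\theta|)^{2n}\qquad\text{for all }\theta .$$
For $0\le v\le1$ let $\Sigma_v=\Lambda^{-2}B^{-2}+vI$ and
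$$G(v)=\int\hat\nu(\theta)e^{-\langle\Sigma_v\theta,\theta\rangle}d\theta=\frac{\pi^{k/2}}{\sqrt{\det\Sigma_v}}\int e^{-\langle\Sigma_v^{-1}y,y\rangle/4}d\nu(y).$$
The first expression shows that $|G^{(j)}|\lesssim A$. The second shows that $G(T^{-2})\gtrsim I_m(T)$.

At the nodes $v_i=i/(j\Lambda^2T'^2)$, $1\le i\le j$, we have $\Sigma_{v_i}\le2\Lambda^{-2}B^{-2}$. Hence
$$0\le G(v_i)\lesssim\nu\{|By|\le1\}+e^{-\Lambda^2/8}.$$
All nodes lie in $[0,T^{-2}]$. Lagrange's interpolation formula with remainder gives
$$G(T^{-2})\le j\big(j\Lambda^2T'^2/T^2\big)^{j-1}\max_iG(v_i)+T^{-2j}\sup|G^{(j)}| .$$
Since $e^{-\Lambda^2/8}$ is eventually smaller than any fixed power of $1/Q$, the assertion follows. □

## 5. Incidences in regular configurations

**Theorem 5.1.** *Fix $\alpha,\beta,s>0$ with $\alpha+\beta>1$. Every configuration which is $(\alpha,\beta)$-regular to depth $s$ satisfies $I_m(R^{s/2})\gtrsim1$.*

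The proof is by induction on the number $k$ of rows. For $k=0$ we have $I_m=1$. For the rest of this section let $k\ge1$ and assume the theorem for $k-1$ rows. In the two lemmas below the fixed parameters satisfy
$$0<\lambda\le\tfrac14,\qquad 2\lambda\le\alpha,\beta\le2,\qquad\alpha+\beta\ge1+4\lambda.\tag{5}$$

**Lemma 5.2.** *Let a configuration $m$ with $k-1$ rows be $(\alpha,\beta)$-regular to depth $1$ with defect $\eta\in[0,\lambda/4]$. Then $I_m(R^{1/4})\gtrsim Q^{-4\eta/\lambda}$.*

**Proof.** Among standard cells of depth at most $1$, choose $C$ which maximizes $m(C)Q^{(\alpha-\lambda)p+(\beta-\lambda)q}$ up to a factor $2$. This value is at least $1/2$. Regularity gives $p+q\le\eta/\lambda+o(1)$, and so $m(C)\gtrsim Q^{-2\eta/\lambda}$. By maximality, $m_C$ is $(\alpha-\lambda,\beta-\lambda)$-regular to depth $1/2$. Apply the induction hypothesis and (3). □

The next lemma is the inductive step. It applies when the configuration is economically covered by cells of two shapes, one finer in $x$ and the other finer in $\Pi$.

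**Lemma 5.3.** *Let $m$ be $(\alpha,\beta)$-regular to depth $2$. Fix $0<\tau\le1/4$, $\Delta>0$ and $\eta\ge0$ with $12k\eta<\lambda^2\Delta$. Let $(u_i,E_i)$, $i=1,2$, be standard shapes of depth at most $\tau$ such that*
$$p_1\ge p_2+\Delta,\qquad q_2\ge q_1+\Delta .$$
*Suppose that a set $S$ with $m(S)\gtrsim1$ is covered, for each $i$, by $\lesssim Q^{\alpha p_i+\beta q_i+\eta}$ cells of shape $(u_i,E_i)$. Then $I_m(R)\gtrsim Q^{-\lambda-7\tau}$.*

**Proof.** $1^0$. *Two more shapes.* Put $t=\Delta/k\le\tau$. By the singular value decomposition we may assume that $E_1=E_2\operatorname{diag}(d_1,\dots,d_k)$, with all $d_r>0$ and $d_1\ge R^t$. Define
$$(u_0,E_0)=\big(u_2,\,E_2\operatorname{diag}(\max\{d_r,1\})\big),\qquad (u_3,E_3)=\big(u_1,\,E_2\operatorname{diag}(\min\{d_r,1\})\big).$$
Then $\|E_0\|\le\sqrt2$, and the numbers $W_i=Q^{-\alpha p_i-\beta q_i}$ satisfy $W_0W_3=W_1W_2$. The intersection of a cell of shape 1 with a cell of shape 2 lies in a threefold enlargement of a cell of shape 3. The latter has depth at most $2\tau+o(1)$, so the intersection has mass $\lesssim W_3$.

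$2^0$. *Partitions.* Partition $S$ according to the first cover. Subdivide each part so that $\Pi_*x$ varies on it by at most $1/R$, where $\Pi_*$ is the matrix at the centre of its cell. There are still $\lesssim Q^\eta/W_1$ parts. Discard those with less than half the average mass. The remaining parts, denoted by $D$, satisfy $m(D)\gtrsim Q^{-\eta}W_1$.

Treat their union in the same way with the second cover. We obtain parts $C$ with
$$m(C)\gtrsim Q^{-\eta}W_2,\qquad\sum_Cm(C)\gtrsim1 .$$
Every point of a part $C$ belongs to some part $D$.

$3^0$. *Coarse incidences.* Put $Z=(u_0E_0)^{-1}Y$. Since $\|(u_2E_2)^{-1}\|\le R^\tau$, the subdivision ensures that $|(u_2E_2)^{-1}Y|\le3$ on $C\times C$. The first coordinate of $Z$ is therefore at most $3R^{-t}$ in absolute value there.

Delete the first row from $m_C$. The resulting configuration is regular to depth $1$ with defect $\eta$, because a cell of shape $(u',E')$ pulls back into a doubled cell of shape $(u',\operatorname{diag}(1,E'))$. Lemma 5.2 controls the other coordinates of $Z$ and gives
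$$(m\times m)\{(\omega,\omega')\in C\times C:|Z|\le4R^{-t}\}\gtrsim Q^{-4\eta/\lambda}m(C)^2.\tag{6}$$
This is uniform in $C$, since the lemma can be applied to the worst part at each term of the sequence.

Take a pair counted in (6), and let $\omega''$ be any point of the part $D$ containing $\omega'$. If $\Pi_*$ is the central matrix for $D$, then $\|E_0^{-1}(\Pi-\Pi_*)\|\le3$. Also
$$Y(\omega,\omega'')-Y(\omega,\omega')=(\Pi-\Pi_*)(x''-x')+\Pi_*(x''-x').$$
Hence $|Z(\omega,\omega'')|\le4R^{-t}+6R^{-\Delta}+R^{\tau-1}\le11R^{-t}$. Moreover, $\omega$ and $\omega''$ are at distance at most $4$ in the norm of shape 0. Let $\mathcal P$ be the set of all pairs with these two properties.

For fixed $\omega$, the replacement of $\omega'$ by $\omega''$ turns a subset of $C\cap D$, of mass $\lesssim W_3$, into the whole of $D$. With $\zeta=6\eta/\lambda$ we obtain
$$(m\times m)(\mathcal P)\gtrsim\frac{Q^{-\eta}W_1}{W_3}\sum_CQ^{-4\eta/\lambda}m(C)^2\gtrsim Q^{-\zeta}W_0 .$$

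$4^0$. *Fine incidences.* Choose a maximal $1$-separated subset of the support in the norm of shape 0. The balls of radius $5$ around its points have overlap $\lesssim1$, and each pair of $\mathcal P$ lies in one of them. Some such ball $K$ therefore satisfies
$$(m\times m)(\mathcal P\cap(K\times K))\gtrsim Q^{-\zeta}W_0\,m(K).$$
The left side is at most $m(K)^2$, and regularity gives $m(K)\lesssim W_0$. Rescaling $K$ with the shape $(5u_0,5E_0)$, we get
$$m(K)\gtrsim Q^{-\zeta}W_0,\qquad I_{m_K}(R^t)\gtrsim Q^{-\zeta}.$$
In particular $m_K$ is regular to depth $3/2$ with defect $\zeta$. By (4) and Lemma 4.2 with $B=50RI$,
$$Q^{-\zeta}\lesssim Q^\lambda I_{m_K}(50R)+Q^{\zeta-\lambda t}.$$
Our assumption says that $2\zeta<\lambda t$, so $I_{m_K}(50R)\gtrsim Q^{-\lambda-\zeta}$. Finally $25u_0\|E_0\|\le50$, $W_0\ge Q^{-2\tau}$ and $\zeta\le\tau$. Thus
$$I_m(R)\ge m(K)^2I_{m_K}(50R)\gtrsim Q^{-\lambda-7\tau}.\qquad\square$$

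**Proof of Theorem 5.1.** Replacing $R$ by $R^{s/2}$, we may take $s=2$. Fix $0<\lambda\le1/4$. Call $(\alpha,\beta)$ *good* if every sequence of configurations which is $(\alpha,\beta)$-regular to depth $2$ satisfies $I_m(R)\gtrsim Q^{-\lambda}$.

Increasing the exponents preserves goodness. If one of them exceeds $1$, the pair is good because no regular sequence exists. Indeed, the support is covered by $\lesssim Q$ cells of shape $(1/R,I)$, and also by $\lesssim Q$ cells of shape $(1,\operatorname{diag}(1/R,1,\dots,1))$.

Put $\sigma_*=1/2+2\lambda$, and for $|a|\le1/2$ define
$$\sigma(a)=\inf\{\sigma\ge\sigma_*:(\sigma+a,\sigma-a)\text{ is good}\}.$$
This function is $1$-Lipschitz, takes values in $[\sigma_*,1]$, and equals $\sigma_*$ at $a=\pm1/2$. We shall prove that
$$2\sigma(a)\le\sigma(a+\delta)+\sigma(a-\delta)\qquad\big(0<\delta\le\lambda^2/(48k),\ \ |a|\le\tfrac12-\delta\big).\tag{7}$$
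Then $\sigma$ is convex, and so $\sigma\equiv\sigma_*$. All positive pairs with $\alpha+\beta>1+4\lambda$ are thus good, and letting $\lambda\to0$ proves the theorem.

Suppose that (7) fails. Choose $\sigma_0<\sigma(a)$ and $\sigma_\pm>\sigma(a\pm\delta)$ with
$$g:=2\sigma_0-\sigma_+-\sigma_->0,\qquad|\sigma_\pm-\sigma_0|\le2\delta .$$
The pairs $(\alpha_\pm,\beta_\pm)=(\sigma_\pm+a\pm\delta,\ \sigma_\pm-a\mp\delta)$ are good, while $(\alpha,\beta)=(\sigma_0+a,\sigma_0-a)$ is not. All three satisfy (5). Take an $(\alpha,\beta)$-regular sequence and $0<\tau\le1/4$ such that
$$I_m(R)\le Q^{-\lambda-8\tau}.\tag{8}$$
We pass to subsequences freely. Write
$$\eta_\pm(p,q)=(\alpha_\pm-\alpha)p+(\beta_\pm-\beta)q=(\sigma_\pm-\sigma_0)(p+q)\pm\delta(p-q).$$

$1^0$. *Extremal cells have depth close to $\tau$.* Fix a sign and a set $S$ with $m(S)\gtrsim1$. Among standard cells of depth at most $\tau$, choose $C$ maximizing $m(S\cap C)Q^{\alpha_\pm p+\beta_\pm q}$ up to a factor $2$. Then
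$$m(S\cap C)\ge\tfrac12m(S)Q^{-\alpha_\pm p-\beta_\pm q}.\tag{9}$$
We claim that any limit of the exponents $(p,q)$ satisfies
$$0\le\tau-p-q\le\eta_\pm(p,q)/\lambda.\tag{10}$$

Let $\eta=\eta_\pm(p,q)$ and $s=\tau-p-q$. By (9) and regularity, $\eta\ge0$. Assume that $\lambda s>\eta$. By maximality, $m'=m_{S\cap C}$ is $(\alpha_\pm,\beta_\pm)$-regular to depth $s$. Goodness, applied with $R^{s/2}$ in place of $R$, gives
$$I_{m'}(R^{s/2})\gtrsim Q^{-\lambda s/2}.$$
By (9), $m'$ is also $(\alpha,\beta)$-regular to depth $1$ with defect $\eta$. So (4) bounds its function $\kappa(\theta)$ by $|\theta|^{-2\lambda n}$ for $|\theta|\le R^s$, and by $Q^\eta|\theta|^{-2\lambda n}$ for $|\theta|\le R$. Consequently
$$\kappa(\theta)\lesssim|\theta|^{-\lambda'n}\quad(1\le|\theta|\le R),\qquad\lambda':=\min\{\lambda+\tau,\,2\lambda-\eta/s\}>\lambda .$$
Lemma 4.2 yields $Q^{-\lambda s/2}\lesssim Q^{\lambda'(1-s/2)}I_{m'}(R)+Q^{-\lambda's/2}$, whence $I_{m'}(R)\gtrsim Q^{-\lambda'}$. Now (3) and (9) give $I_m(R)\gtrsim Q^{-\lambda-5\tau}$, contrary to (8). This proves (10).

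$2^0$. *Two covers.* Remove $S\cap C$ from $S$ and repeat the choice until half the mass has been removed. Represent each shape by a positive definite $E$, and group the shapes by rounding $u$ and the entries of $E$ to multiples of $1/R$. There are $R^{O(1)}$ groups, and within a group the norms agree up to a factor $2$.

By (9), some group provides a subset of $S$ of mass $\gtrsim1$ which is covered by $\lesssim Q^{\alpha_\pm p+\beta_\pm q}$ cells of one of the chosen shapes. Do this with the sign $+$ for the whole support, and then with the sign $-$ for the resulting set. We obtain one set with two covers, whose limiting exponents $(p_\pm,q_\pm)$ satisfy (10).

$3^0$. *The two shapes are incomparable.* Put $t_\pm=p_\pm+q_\pm$, $z_\pm=p_\pm-q_\pm$ and $\eta=\eta_+(p_+,q_+)+\eta_-(p_-,q_-)$. By (10), $|t_+-t_-|\le\eta/\lambda$ and
$$\delta(z_+-z_-)=\eta+g\tau-\sum_\pm(\sigma_0-\sigma_\pm)(\tau-t_\pm)\ge\eta+g\tau-\frac{2\delta\eta}{\lambda}.$$
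Since $\delta<\lambda/6$, it follows that
$$\min\{p_+-p_-,\ q_--q_+\}\ge\frac12\Big(\frac{\eta+g\tau}{\delta}-\frac{3\eta}{\lambda}\Big)>\Delta:=\frac{\eta+g\tau}{4\delta}>0 .$$
Moreover, $12k\eta<48k\delta\Delta\le\lambda^2\Delta$. Lemma 5.3 gives $I_m(R)\gtrsim Q^{-\lambda-7\tau}$, which contradicts (8). Hence (7) holds. □

## 6. The size of the classes $\mathcal C_{n,k}$

**Theorem 6.1.** *For each $k\ge1$ and $\gamma>0$ there is $n_0$ such that, for every $n\ge n_0$ and all sufficiently small $\varepsilon$,*
$$M_{n,k}(\varepsilon)\le\varepsilon^{-(1-2^{-k}+\gamma)n}.$$

By Proposition 3.1, the constant $1-2^{-k}$ cannot be lowered.

**Proof.** Fix $0<\gamma<1$. Take a sequence of systems (1), each with $M$ pairs, such that $R=3/\varepsilon$ and $n$ behave as in Section 4. It suffices to prove
$$M\lesssim Q^{1-2^{-k}+(k+1)\gamma},\tag{11}$$
because a failure of the theorem would give such a sequence violating (11) for small $\gamma$.

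Put $w_r=2^{-r}+\gamma$. For a square matrix $B$ with singular values $b_1\ge b_2\ge\dots$, define
$$W(B)=\prod_r\max\{1,b_r\}^{nw_r}.$$
Choose a standard cell $C$, of shape $(u,E)$, which maximizes $\#C/W(RuE)$ up to a factor $2$. Here $\#C$ counts the pairs of the system in $C$. Comparison with the shape $(1,I)$ gives $M\le2Q^{1-2^{-k}+k\gamma}\#C$. It remains to show that $\#C\lesssim Q^\gamma$.

$1^0$. *Removal of the exhausted rows.* After an orthogonal change of coordinates in $\mathbb R^k$, we have $RuE=\operatorname{diag}(b_1,\dots,b_k)$ with decreasing entries. Along a subsequence there are $j\in\{0,\dots,k\}$ and $s>0$ such that $b_r\ge R^s$ for $r\le j$ and $b_r\le R^{o(1)}$ for $r>j$.

Let $\Pi_0$ be the central matrix of $C$. If $j<k$, restrict $x$ to a ball of radius $u/(4\max\{1,b_{j+1}\})$, and restrict $\Pi_0x$ to a set of diameter $1/(2R)$. A suitable choice leaves $S\subset C$ with $\#S\gtrsim\#C$. On $S\times S$ the last $k-j$ coordinates of $Y$ form a vector of norm at most $1/R$. If $j=k$, let $S$ consist of all the pairs in $C$.

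By (1), for distinct members of $S$ the first $j$ coordinates of $Y$ form a vector of norm at least $2/R$. If $j=0$, this forces $\#S=1$ and we are done. Otherwise let $m$ be the uniform measure on $S$, rescaled by $(u,E)$, with the last $k-j$ rows deleted. With $B=\operatorname{diag}(b_1,\dots,b_j)$ we have
$$\nu\{|By|\le1\}=1/\#S .\tag{12}$$
A standard cell of shape $(u',E')$ for $m$ pulls back into a doubled cell of shape $(uu',E\operatorname{diag}(E',I))$. By the choice of $C$, its mass is
$$\lesssim W(u'BE')/W(B).\tag{13}$$

$2^0$. *Coarse incidences.* If $(u',E')$ has depth at most $s$, the $r$-th singular value of $u'BE'$ lies between $1$ and $u'b_r$. Hence (13) shows that $m$ is $(\alpha,\beta)$-regular to depth $s$, with $\alpha=w_1+\dots+w_j$ and $\beta=w_j$. The weights were chosen so that
$$w_1+\dots+w_l+w_l\ge1+2\gamma\qquad(1\le l\le k).\tag{14}$$
Theorem 5.1 therefore gives $I_m(R^{s/2})\gtrsim1$.

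$3^0$. *Fourier decay.* Let $T=|\theta|\ge1$ and $|B^{-1}\theta|\le1$, so that $T\le b_1$. For $0\le t<\log b_1$ put $l(t)=\#\{r\le j:\log b_r>t\}$. Applying (13) to the shape $(1/T,I)$ gives
$$b(\theta)\lesssim\exp\Big(-n\int_0^{\log T}(w_1+\dots+w_{l(t)})\,dt\Big).$$

Let $b'_1\ge\dots\ge b'_j$ be the singular values of $BE_\theta$. Their inverse squares are the eigenvalues of $B^{-2}+(B^{-1}\theta)(B^{-1}\theta)^{\mathsf T}$. Interlacing for this rank-one perturbation gives $b_r\ge b'_r\ge b_{r+1}$ for $r<j$. Also $b_j\ge b'_j\ge2^{-1/2}$. Thus the intervals $J_r=[\log^+b'_r,\log b_r)$ are disjoint, and $l(t)=r$ on $J_r$. Since $\det E_\theta\le1/T$, their total length is at least $\log T-1$. The function $w_{l(t)}$ is nondecreasing, so (13) yields
$$a(\theta)\lesssim\exp\Big(-n\int_{\bigcup J_r}w_{l(t)}\,dt\Big)\lesssim\exp\Big(-n\int_0^{\log T}w_{l(t)}\,dt\Big).$$
By (14), $\kappa(\theta)\lesssim|\theta|^{-\gamma n}$. Lemma 4.2 and (12) now give
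$$1\lesssim I_m(R^{s/2})\lesssim Q^\gamma/\#S+Q^{-\gamma s/2}.$$
Hence $\#C\lesssim\#S\lesssim Q^\gamma$. □

**Theorem 6.2.** *For every $\gamma>0$ there is $n_0$ with the following property. If $n\ge n_0$, $1\le k\le n$ and $0<\varepsilon<\varepsilon_0(n,\gamma)$, then both $H_{n,k}(\varepsilon)$ and $N_{n,k}(\varepsilon)$ lie between*
$$\varepsilon^{-(1-2^{-k}-\gamma)n}\qquad\text{and}\qquad\varepsilon^{-(1-2^{-k}+\gamma)n}.$$
*The same bounds hold for the subclass of CAL PH functions in $\mathcal C_{n,k}$.*

**Proof.** Choose $k_0$ with $2^{-k_0}<\gamma/2$. The lower bounds follow from Proposition 3.1 with $j=\min\{k,k_0\}$. For the upper bounds use Proposition 2.2. If $k\le k_0$, combine it with Theorem 6.1 applied to $\gamma/2$. If $k>k_0$, the estimate $M_{n,k}(\varepsilon)\le(3/\varepsilon)^n$ suffices. □

One application of min-type functions mentioned in [4] is the separation of star-shaped sets by finitely many linear functions. The theorem bounds the number of separations needed to recover such a set.

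**Corollary 6.3.** *Let $\gamma$, $n$ and $k$ be as in Theorem 6.2. Let $A=\{p\le1\}$, where $p$ is Lipschitz, $\mathcal L_k$-convex and positive outside zero. For all sufficiently small $\varepsilon$ there is a set $A'$ with $A\subset A'\subset(1+\varepsilon)A$ which is an intersection of at most $C_p\,\varepsilon^{-(1-2^{-k}+\gamma)n}$ unions of $k$ closed half-spaces.*

**Proof.** If $c+\ell\le p$, then $c\le0$ and, by homogeneity, $\ell\le p$. So the minorants in Proposition 2.2 may be taken in $\mathcal L_k$. Apply the upper bound to a suitable multiple of $p$, with accuracy a small multiple of $\varepsilon$. We obtain a maximum $g$ of the stated number of functions from $\mathcal L_k$ such that $p/(1+\varepsilon)\le g\le p$. Take $A'=\{g\le1\}$. □

**Remark 6.4.** For $n\ge2$ and $k\ge\lceil\log_2n\rceil$, Proposition 3.1 gives the entropy exponent at least $n-1-\lceil\log_2n\rceil$. Thus logarithmically many linear functions already generate nearly the exponent $n-1$ of all Lipschitz PH functions, although $n+1$ are needed to generate that whole class. We do not know whether the error $o(n)$ in the upper bound can be replaced by a constant depending only on $k$, as it can in the lower bound.
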